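# Effects of irrelevant attribute noise on distribution-free learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many training instances are needed when noise affects the irrelevant attributes of a concept, its at most $n$ relevant attributes are noise-free, and the attributes may be correlated in any way. We assign to each concept class over finite-valued attributes a number $\delta$, called its overlap. We show that $1/\delta$ instances, up to a polynomial factor, suffice to learn a classifier that stays accurate whatever values the irrelevant attributes take at test time. If the class is closed under renaming of attributes and there are at least $2n$ attributes, then order $1/\delta$ instances are also necessary. This lower bound holds for every such class under semi-random noise, and for every such monotone class under independent bit flips.

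For $m$-of-$n$ concepts and flip rate $\sigma$, the requirement is $(4\sigma(1-\sigma))^{-\min(m,\,n-m+1)}$ up to a polynomial factor. Majority is the hardest Boolean concept, whereas DNF formulas need only polynomially many instances at any fixed positive rate. When test instances are noise-free, the worst-case cost of independent flips is $\exp(\Theta(n\sigma(1-2\sigma)^2))$ up to a polynomial factor, and $m$-of-$n$ concepts with unknown $m$ attain it. Moderate irrelevant attribute noise can therefore be exponentially more harmful than either no noise or complete randomization.

**Keywords:** Irrelevant attribute noise; Sample complexity; $m$-of-$n$ concept; Attribute selection; Sharp threshold

## 1. Introduction

Irrelevant attributes are among the oldest obstacles to learning from instances. An attribute is irrelevant if the target concept does not depend on it. It may nevertheless be strongly correlated with the class, as the background of a photograph is with the object shown. A classifier that relies on such an attribute can fail when the correlation changes. One might hope that noise on the irrelevant attributes is harmless, or even that it teaches the learner to disregard them. Domain randomization [19] adds such noise on purpose.

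Average-case analysis has given precise information about irrelevant attributes in particular domains. Langley and Iba [12] computed their effect on the nearest neighbor classifier. Okamoto and Yugami [15] analyzed the $k$-nearest neighbor classifier ($k$-NN) on $m$-of-$n$ concepts, and treated irrelevant attribute noise as a type of noise in its own right. They found that it barely changes the expected accuracy, and that it has no effect when the irrelevant attributes are unbiased. However, these results concern one algorithm and mutually independent attributes. Okamoto and Yugami named natural domains, non-Boolean attributes and wider families of concepts as goals for further work.

Attribute noise has also been studied in the PAC model. Shackelford and Volper [18] and Goldman and Sloan [9] gave algorithms for $k$-DNF and monomials when all attributes share one noise rate. Goldman and Sloan also proved that unknown, unequal rates can make learning impossible, and Cheraghchi et al. [8] extended this to list learning. Bshouty et al. [6] related learnability under the uniform distribution to a noisy distance between concepts. A recent preprint [13] gives tight exponential bounds for large-margin halfspaces with erased attributes. In all of these lower bounds the noise damages relevant attributes, so they do not apply when every training instance still determines its class.

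Work on spurious correlations does address that situation. It includes methods that compare several training environments [3] and explanations of why linear classifiers fail [14]. These studies do not determine how many instances the best algorithm needs for a given concept class.

In this paper, we answer that question when the relevant attributes are noise-free. The distribution of instances is arbitrary, class noise is allowed, and the lower bounds apply to every algorithm, including every instance-based one. To our knowledge, no such characterization was known.

First, we require the classifier to remain accurate under any change of the irrelevant attributes. We show that the required number of instances is the reciprocal of one quantity, the overlap, up to a polynomial factor (Theorem 5). The upper bound holds for all classes. The lower bound assumes closure under renaming and at least $2n$ attributes. It holds for all such classes under semi-random noise, and for monotone ones under the independent noise of [15]. We then evaluate the overlap for $m$-of-$n$ concepts and DNF formulas, and prove that majority minimizes it among Boolean concepts.

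Next, we turn to the principal setting of [15], in which independent bit flips affect only the training instances. We determine the worst-case cost of the noise up to a constant factor in the exponent, uniformly in the noise rate (Theorem 11).

In closing, we state what our analysis leaves open.

## 2. Problem description

An instance is a vector $x\in\Sigma^{n+l}$, where $\Sigma$ is a finite set and $n\ge1$. A concept is a function $f:\Sigma^{n+l}\to\{0,1\}$. We write $R(f)$ for the set of attributes on which $f$ depends, and call the other attributes irrelevant.

The target belongs to a known class $\mathcal C$ of concepts with $|R(f)|\le n$. The class is *closed under renaming* if permuting the attributes maps it to itself. For example, the $m$-of-$n/l$ class consists of the Boolean concepts that equal 1 when at least $m$ of some $n$ attributes equal 1.

Attribute noise is described by known distributions $K_v$ on $\Sigma$, one for each $v\in\Sigma$. The value $v$ is recorded as $u$ with probability $K_v(u)$. In the *Boolean case*, $\Sigma=\{0,1\}$ and the value is flipped with probability $\sigma\le\frac12$. Class noise flips each training label independently with probability $\sigma_c<\frac12$. Table 1 lists the parameters.

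**Table 1.** Domain characteristics

| Symbol | Meaning |
|---|---|
| $N$ | Number of training instances |
| $n$ | Bound on the number of relevant attributes |
| $l$ | Number of further attributes |
| $m$ | Threshold of an $m$-of-$n$ concept |
| $\sigma$ | Flip rate for irrelevant attributes |
| $\sigma_c$ | Flip rate for class labels |
| $\varepsilon$ | Allowed expected error, $0<\varepsilon<\frac12$ |

Training instances are drawn independently from one distribution. We consider two models for this distribution. The second follows the semi-random sources of Santha and Vazirani [17].

**Definition 1.** Under *independent noise*, a noise-free instance $z$ is drawn from an arbitrary distribution, and each irrelevant value $z_j$ is independently replaced by a draw from $K_{z_j}$.

Under *semi-random noise*, the distribution of the recorded instance $x$ is subject to just one condition. For each irrelevant $j$, the law of $x_j$, given all relevant attributes and $x_1,\dots,x_{j-1}$, is a mixture of the distributions $K_v$.

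Independent noise is semi-random, as one sees by conditioning also on $z$ and then averaging. In the Boolean case, the semi-random condition says that each conditional probability lies in $[\sigma,1-\sigma]$. It therefore covers unknown and unequal flip rates in this interval.

**Definition 2.** The *robust error* of a classifier $h$ is

$$\operatorname{err}^*(h)=\Pr_x\big[h(\tilde x)\ne f(x)\text{ for some }\tilde x\text{ that agrees with }x\text{ on }R(f)\big].$$

Let $N_{\rm sr}$ be the least $N$ for which some algorithm has expected robust error at most $\varepsilon$, for every target in $\mathcal C$ and every semi-random training distribution. Define $N_{\rm ind}$ in the same way for independent noise. Define $N_{\rm clean}$ for independent noise and the ordinary error on noise-free instances.

Clearly $N_{\rm clean}\le N_{\rm ind}\le N_{\rm sr}$.

A *restriction* of a concept $g$ fixes the values of a set $T\subseteq R(g)$. It is a function of the remaining attributes $j_1<\dots<j_k$ of $R(g)$. A *source* is a distribution on these $k$ attributes in which the law of each one, given the earlier ones, is a mixture of the $K_v$.

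**Definition 3.** For a restriction $\varphi$ and $b\in\{0,1\}$, let $e_b(\varphi)$ be the minimum of $\Pr[\varphi\ne b]$ over all sources. The *overlap* is

$$\delta(g)=\min_{\varphi}\,\{e_0(\varphi)+e_1(\varphi)\},\qquad \delta(\mathcal C)=\min_{g\in\mathcal C}\delta(g),\tag{1}$$

where $\varphi$ ranges over the restrictions of $g$.

Constant restrictions show that $\delta(g)\le1$. The overlap is small when noisy attributes can steer one restriction of $g$ reliably to either class.

Throughout, $c$ denotes an absolute constant that may change between statements. The polynomial factor in our bounds is

$$\Lambda=\frac{n^2\,\big(n+\ln(|\mathcal C|/\varepsilon)\big)}{\varepsilon\,(1-2\sigma_c)^2}.\tag{2}$$

## 3. Analysis for arbitrarily corrupted test instances

In this section, accuracy is measured by the robust error. We first express the required number of training instances through the overlap. We then examine how it depends on the concept and on the noise rate.

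### 3.1. Required number of training instances

Suppose that we have a classifier $g$ that is very accurate on the training distribution. It may use irrelevant attributes. Our plan is to certify some of its attributes as relevant, and to show that the class can be predicted from these alone.

For $T\subseteq R(g)$, list $R(g)\setminus T$ as $j_1<\dots<j_k$. For $b\in\{0,1\}$, define

$$V^b_{T,k}(x)=\mathbf 1[g(x)\ne b],\qquad V^b_{T,i-1}(x)=\min_{v\in\Sigma}\sum_{u\in\Sigma}K_v(u)\,V^b_{T,i}(x^{j_i\to u}),\tag{3}$$

where $x^{j\to u}$ is $x$ with its $j$th value set to $u$. The function $V^b_{T,i}$ takes values in $[0,1]$ and depends only on $x_T,x_{j_1},\dots,x_{j_i}$.

Fix $x_T$, and let $\varphi$ be the resulting restriction. Under any source, the mean of $V^b_{T,i}$ is nondecreasing in $i$. It is constant under the source that always uses a minimizing $v$. Hence $V^b_{T,0}(x)=e_b(\varphi)$, and

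$$V^0_{T,0}(x)+V^1_{T,0}(x)\ge\delta(g)\quad\text{for every }x.\tag{4}$$

Now let $x$ be a training instance, and suppose that $T\subseteq R(f)$ and $j_i\notin R(f)$. Condition on the relevant attributes and on all attributes before $j_i$. This fixes $f(x)$, $x_T$ and $x_{j_1},\dots,x_{j_{i-1}}$, while the law of $x_{j_i}$ is a mixture of the $K_v$. Eq. (3) then gives

$$\mathbb E\,V^{f(x)}_{T,i-1}(x)\le\mathbb E\,V^{f(x)}_{T,i}(x).\tag{5}$$

A decrease at step $i$ thus certifies that $j_i$ is relevant. If no step shows a decrease, the first mean is about as small as the last one, which is the error of $g$. This is a hybrid argument in the sense of Yao [20]. It also resembles the conditional randomization test [7], but it does not need the conditional law of any attribute.

These observations lead to the following selection procedure. Its inputs are $g$, a bound $\gamma>0$ on the error of $g$, and unlabeled training instances. Let $\widehat M_{T,i}$ be the sample mean of $V^{g(x)}_{T,i}(x)$.

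1. Start with $T=\emptyset$.
2. While some $i\ge1$ satisfies $\sqrt{\widehat M_{T,i-1}}-\sqrt{\widehat M_{T,i}}>3\sqrt{2\gamma}$, add one such $j_i$ to $T$.
3. Output the classifier $h$ that assigns to $x$ the class $b$ with the smaller value of $V^b_{T,0}(x)$, choosing 0 in a tie.

The procedure has the following guarantee, which is proved in Appendix A.

**Theorem 4.** *Let $f$ be any concept, and let the noise be semi-random. Let $g$ be a fixed classifier with $|R(g)|\le n$, $\delta(g)>0$ and $\Pr[g(x)\ne f(x)]\le\gamma$. Suppose that $0<\beta<1$ and that the procedure receives at least $\ln(2^{n+1}(n+1)/\beta)/(2\gamma)$ instances. Then, with probability at least $1-\beta$, every selected attribute is relevant and*

$$\operatorname{err}^*(h)\le\frac{66\,n^2\gamma}{\delta(g)}.$$

To obtain $g$, we minimize the number of disagreements with a separate labeled sample.

For a lower bound, we place two copies of a restriction with small overlap on disjoint attributes, and let each copy imitate noise. The learner cannot tell which copy is relevant until the two disagree. This idea descends from the two-attribute construction of Goldman and Sloan [9]. Appendix B shows that the two bounds meet.

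**Theorem 5.** *For every class $\mathcal C$,*

$$N_{\rm ind}\le N_{\rm sr}\le\frac{c\,\Lambda}{\delta(\mathcal C)}.\tag{6}$$

*If $\mathcal C$ is closed under renaming and $l\ge n$, then*

$$N_{\rm sr}\ge\frac{1-2\varepsilon}{\delta(\mathcal C)}-1.\tag{7}$$

*When $\delta(\mathcal C)=0$, both right-hand sides are read as infinity.*

Eq. (7) holds for every $\varepsilon<\frac12$. With $o(1/\delta)$ instances, therefore, no algorithm does appreciably better than guessing in the worst case.

The upper bound also adapts to the target. Given $N$, run the algorithm on the subclass $\{g\in\mathcal C:\delta(g)\ge c\Lambda/N\}$. It then succeeds on each $f\in\mathcal C$ as soon as $N\ge c\Lambda/\delta(f)$.

The selected attributes can be passed to an instance-based learner. For $\sigma_c=0$, consider 1-NN with the Hamming distance on $T$ and $N'$ fresh instances, with ties broken by order of arrival. Its expected robust error is at most $2\operatorname{err}^*(h)+|\Sigma|^n/N'$. The second term bounds the probability that the test value of $x_T$ is unseen. The first bounds the probability that two instances with the same $x_T$ have different classes.

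### 3.2. Predicted behavior

Theorem 5 reduces the learning problem to the evaluation of Eq. (1). In this subsection, we carry out this evaluation in the Boolean case with $0<\sigma\le\frac12$. We write $B_p$ for the distribution of independent bits that equal 1 with probability $p$.

#### 3.2.1. Monotone concepts

If $g$ is monotone, induction in Eq. (3) shows that $V^1_{T,i}$ is nonincreasing and $V^0_{T,i}$ is nondecreasing in every attribute. The value $v=b$ is therefore always a minimizer.

The optimal source for class $b$ is thus the constant vector $(b,\dots,b)$ with independent flips. For these sources, the construction in Appendix B uses only independent noise. We obtain the following claim.

**Claim 6.** *For a monotone concept $g$,*

$$\delta(g)=\min_\varphi\,\{B_\sigma(\varphi=1)+B_{1-\sigma}(\varphi=0)\}.\tag{8}$$

*If $\mathcal C$ consists of monotone concepts, is closed under renaming, and $l\ge n$, then the lower bound (7) also holds for $N_{\rm ind}$.*

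The expression in braces is the total error of $\varphi$ in the coin problem [5]. A monotone concept is thus hard exactly when one of its restrictions has a sharp threshold between the biases $\sigma$ and $1-\sigma$.

#### 3.2.2. Effect of the threshold $m$

Next, we consider the concepts studied in [15]. For an integer $r\ge1$, put

$$\delta_r=2\Pr[\operatorname{Bin}(2r-1,\sigma)\ge r].$$

The hardest restriction of an $m$-of-$n$ concept is the largest majority function that it contains (Appendix C).

**Claim 7.** *An $m$-of-$n$ concept has overlap $\delta_r$, where $r=\min(m,n-m+1)$. Moreover,*

$$\frac{(4\sigma(1-\sigma))^r}{2\sqrt r}\le\delta_r\le(4\sigma(1-\sigma))^r.\tag{9}$$

The $m$-of-$n/l$ class satisfies $\ln|\mathcal C|\le n\ln(n+l)$. Theorem 5 and Claim 6 now give the following corollary.

**Corollary 8.** *For the $m$-of-$n/l$ class with $l\ge n$, and with $r=\min(m,n-m+1)$,*

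$$\frac{1-2\varepsilon}{(4\sigma(1-\sigma))^{r}}-1\le N_{\rm ind}\le N_{\rm sr}\le\frac{c\,n^{7/2}\ln((n+l)/\varepsilon)}{\varepsilon(1-2\sigma_c)^2\,(4\sigma(1-\sigma))^{r}}.$$

The exponential growth is governed by $m$ and $\sigma$, while $l$ enters at most logarithmically. For example, take $\sigma=0.1$, $l\ge51$ and $\varepsilon=\frac14$. A 1-of-51 concept has overlap $0.2$, whereas the 26-of-51 class requires more than $10^{11}$ instances.

#### 3.2.3. The hardest concept

Any two sources can be produced from $B_\sigma$ and $B_{1-\sigma}$ by one randomized map. The same device underlies the optimal composition theorem of differential privacy [11]. In Appendix D, it yields the following claim.

**Claim 9.** *Every Boolean concept with at most $n$ relevant attributes has overlap at least $\delta_{\lceil n/2\rceil}$. Equality holds for the $\lceil n/2\rceil$-of-$n$ concept.*

For comparison, every pattern on $n$ irrelevant attributes has conditional probability at least $\sigma^n$. The usual change-of-measure argument therefore gives the factor $\sigma^{-n}$, which is at least $2^n$. Claim 9 replaces it, up to polynomial terms, by the optimal factor $(4\sigma(1-\sigma))^{-n/2}$.

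At $\sigma=\frac12$, every concept has overlap 1. Independent unbiased irrelevant attributes satisfy the semi-random condition with $\sigma=\frac12$, whatever their actual flip rate. The domain in which Okamoto and Yugami found no effect of this noise [15, Claim 6] is therefore the easiest case of Theorem 5.

#### 3.2.4. Effect of formula size and depth

Finally, we consider concepts given by small formulas. For $0<\sigma<\frac12$, let

$$\alpha=\frac{\ln((1-\sigma)/\sigma)}{\ln(1/(1-\sigma))}.$$

The following claim is proved in Appendix E.

**Claim 10.** *Every DNF formula with at most $s\ge1$ terms has overlap at least $\frac14(4s)^{-\alpha}$. For fixed $\sigma$ and $s\to\infty$, some monotone DNF formulas with $s$ terms have overlap at most $s^{-\alpha+o(1)}$.*

By Theorem 5, polynomial-size DNF formulas need only polynomially many instances at each fixed noise rate.

This does not extend to depth three. Ajtai [1] constructed monotone depth-three circuits of polynomial size that output 0 on inputs with at most $n/3$ ones, and 1 on inputs with at least $2n/3$ ones. For $\sigma<\frac13$, Eq. (8) and Hoeffding's inequality bound their overlap by $2\exp(-2n(\frac13-\sigma)^2)$.

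## 4. Analysis for noise-free test instances

In this section, the attributes are Boolean, the noise is independent, and test instances are noise-free. The correlations present at test time are now the original ones, so the learner is free to exploit them.

### 4.1. Required number of training instances

For large $\sigma$, Section 3 already supplies a good upper bound. For small $\sigma$, we can use $g$ itself, because with probability at least $(1-\sigma)^n$ the noise changes none of its attributes.

For a lower bound, put $\nu=2\sigma(1-\sigma)$. The noise maps $B_0$ to $B_\sigma$ and $B_\sigma$ to $B_\nu$. Likewise, it maps $B_1$ to $B_{1-\sigma}$ and $B_{1-\sigma}$ to $B_{1-\nu}$.

Table 2 describes two domains on two blocks of $n$ attributes. Each domain is an equal mixture of two product distributions. Suitable thresholds on the relevant block reproduce the nominal classes, apart from exponentially rare exceptions.

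**Table 2.** Two domains with the same recorded distribution

| | Nominal class 0 | Nominal class 1 |
|---|---|---|
| Domain 1 (first block relevant) | $B_\sigma\times B_{1-\sigma}$ | $B_\nu\times B_1$ |
| Domain 2 (second block relevant) | $B_0\times B_{1-\nu}$ | $B_\sigma\times B_{1-\sigma}$ |
| Either domain after noise | $B_\sigma\times B_{1-\nu}$ | $B_\nu\times B_{1-\sigma}$ |

The component $B_\sigma\times B_{1-\sigma}$ belongs to opposite classes in the two domains. Appendix F turns these observations into the following theorem.

**Theorem 11.** *Let $0\le\sigma\le\frac12$. For every Boolean class $\mathcal C$,*

$$N_{\rm clean}\le c\sqrt n\,\Lambda\,\exp\big(4n\sigma(1-2\sigma)^2\big).\tag{10}$$

*If $l\ge n$, $\varepsilon<\frac14$, and $\mathcal C$ contains the $m$-of-$n/l$ concepts for all $1\le m\le n$, then*

$$N_{\rm clean}\ge\Big(\frac12-2\varepsilon\Big)\exp\Big(\frac{n\sigma(1-2\sigma)^2}{12}\Big)-1.\tag{11}$$

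### 4.2. Predicted behavior

Theorem 11 identifies the noise rates that are harmless for $m$-of-$n$ concepts with unknown threshold.

**Corollary 12.** *Fix $\varepsilon<\frac14$ and $\sigma_c<\frac12$. Let $n\le l\le n^{O(1)}$, and let $\sigma$ depend on $n$. For the union of the $m$-of-$n/l$ classes over all $m$, the number $N_{\rm clean}$ is polynomial in $n$ if and only if*

$$\sigma(1-2\sigma)^2=O\Big(\frac{\log n}{n}\Big).$$

The requirement is thus polynomial at $\sigma=0$ and at $\sigma=\frac12$, and exponential at every fixed rate between them. A learner cannot move to the easy end by adding noise itself, since it does not know which attributes should receive it.

Each component in Table 2 is a distribution of the kind analyzed in [15]. It has one occurrence probability for the relevant block and another for the irrelevant block. Mixing just two such distributions is enough to make irrelevant attribute noise exponentially costly for every algorithm.

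## 5. Concluding remarks

We have analyzed irrelevant attribute noise without assuming independent attributes or a particular learning algorithm.

First, for arbitrarily corrupted test instances, we showed that the overlap determines the required number of training instances up to a polynomial factor, under the conditions of Theorem 5 and Claim 6. This gave the exact exponential rate for $m$-of-$n$ concepts and identified majority as the hardest Boolean concept.

Next, for noise-free test instances, we showed that the worst-case exponent has order $n\sigma(1-2\sigma)^2$.

Several questions remain open. Under independent noise and for non-monotone classes, we have proved only the upper bound in terms of the overlap. The constants in the exponents of Theorem 11 do not match. Our bounds also concern instances rather than time. For $m$-of-$n$ concepts the selection procedure only evaluates binomial tails, but finding a consistent concept of this form is NP-hard in general [16].

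Another direction is to add relevant attribute noise. If both kinds of attribute have the same flip rate, a relevant attribute cannot be distinguished from an irrelevant duplicate, and small robust error is unattainable in general. We do not know the exact requirement when the relevant attributes have a smaller positive rate.

## Appendix A. Proof of Theorem 4

**Proof.** Put $t=\sqrt{2\gamma}$, and define

$$M_{T,i}=\mathbb E\,V^{f(x)}_{T,i}(x),\qquad M'_{T,i}=\mathbb E\,V^{g(x)}_{T,i}(x).$$

The two integrands lie in $[0,1]$ and agree unless $g(x)\ne f(x)$. Hence $|M_{T,i}-M'_{T,i}|\le\gamma$.

We use Hoeffding's bound [10, Theorem 1]. The average of $N$ independent $[0,1]$-valued variables with mean $\mu$ reaches a level $a$, on either side of $\mu$, with probability at most $\exp(-N\,\mathrm{kl}(a,\mu))$. Here $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(a,\mu)\ge(\sqrt a-\sqrt\mu)^2$. Therefore the inequality

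$$\Big|\sqrt{\widehat M_{T,i}}-\sqrt{M'_{T,i}}\Big|\le t\tag{A.1}$$

fails with probability at most $2e^{-Nt^2}$. There are at most $2^n(n+1)$ pairs $(T,i)$. With probability at least $1-\beta$, Eq. (A.1) holds for all of them. We work on this event.

Suppose that $T\subseteq R(f)$ and $j_i\notin R(f)$. By Eq. (5), $M'_{T,i-1}\le M'_{T,i}+2\gamma$, and so

$$\sqrt{M'_{T,i-1}}\le\sqrt{M'_{T,i}}+t.$$

By Eq. (A.1), the difference tested in step 2 is at most $3t$, and $j_i$ is not added. By induction, $T\subseteq R(f)$ throughout the procedure.

The procedure stops after at most $n$ additions. Consider the final $T$. We have $\widehat M_{T,k}=0$, because $V^{g(x)}_{T,k}(x)=0$ for every $x$. Summing the $k\le n$ differences gives $\sqrt{\widehat M_{T,0}}\le3nt$. Consequently,

$$M_{T,0}\le(3n+1)^2t^2+\gamma\le33n^2\gamma.$$

If $h(x)\ne f(x)$, then $V^{f(x)}_{T,0}(x)\ge\delta(g)/2$ by Eq. (4) and step 3. Markov's inequality gives

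$$\Pr[h(x)\ne f(x)]\le\frac{66n^2\gamma}{\delta(g)}.$$

Since $h$ depends only on $T\subseteq R(f)$, this probability equals $\operatorname{err}^*(h)$. $\square$

## Appendix B. Proof of Theorem 5

We first record a standard bound for the minimum disagreement rule of Angluin and Laird [2].

**Lemma B.1.** *Let $g\in\mathcal C$ minimize the number of disagreements with $N\ge2\ln(|\mathcal C|/\beta)/(\gamma(1-2\sigma_c)^2)$ labeled training instances. With probability at least $1-\beta$, we have $\Pr[g(x)\ne f(x)]\le\gamma$ under the training distribution.*

**Proof.** Fix a concept $g'$ with error $e>\gamma$. For one instance, let $Z$ be the disagreement indicator of $f$ minus that of $g'$. Then $\Pr[Z=1]=e\sigma_c$ and $\Pr[Z=-1]=e(1-\sigma_c)$.

The concept $g'$ can be chosen only if the sum of the $N$ values of $Z$ is nonnegative. This has probability at most

$$\inf_{\lambda\ge1}(\mathbb E\lambda^Z)^N=\Big(1-e+2e\sqrt{\sigma_c(1-\sigma_c)}\Big)^N\le\exp\big(-Ne(1-2\sigma_c)^2/2\big).$$

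A union bound over $\mathcal C$ completes the proof. $\square$

**Proof of Theorem 5.** Write $\delta=\delta(\mathcal C)$.

*Upper bound.* We may assume $\delta>0$. Set $\gamma=\varepsilon\delta/(132n^2)$ and $\beta=\varepsilon/4$. Apply Lemma B.1, and then apply Theorem 4 to fresh instances. With probability at least $1-\varepsilon/2$, the robust error is at most $\varepsilon/2$. Its expectation is thus at most $\varepsilon$. The two sample sizes add up to at most $c\Lambda/\delta$.

*Lower bound.* We may assume $\delta<1$. Choose $g\in\mathcal C$ and a restriction $\varphi$ of $g$ that attain $\delta$. Let $\varphi$ have $k$ free attributes. Choose sources $P_0,P_1$ with

$$P_0(\varphi\ne0)+P_1(\varphi\ne1)=\delta.$$

Write $a$ for attributes $1,\dots,k$ and $a'$ for attributes $k+1,\dots,2k$. Rename $g$ in two ways. In $f_1$, the free attributes become $a$, and in $f_2$ they become $a'$, in their original order. In both, the fixed attributes occupy the same positions after $2k$. This is possible since $l\ge n$, and both concepts lie in $\mathcal C$.

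We define two domains. In both, the fixed attributes take the values that define $\varphi$. Attributes that belong to neither concept are drawn independently from one fixed $K_v$.

- In domain 1, the target is $f_1$. Draw $a$ from $\frac12(P_0+P_1)$, and then draw $a'$ from $P_{\varphi(a)}$.
- In domain 2, the target is $f_2$. Draw $a'$ from $\frac12(P_0+P_1)$, and then draw $a$ from $P_{\varphi(a')}$.

Given the relevant attributes, the irrelevant block is a source. Both domains are therefore semi-random. If each $P_b$ arises by independent noise from a fixed vector, then both are domains with independent noise, as Claim 6 requires.

Define an *ideal* labeled instance as follows. Draw a uniform bit $b$, draw $a$ and $a'$ independently from $P_b$, and attach the label $b$. Treat the other attributes and the class noise as above.

An instance of domain 1 can be coupled to an ideal one so that they agree unless $\varphi(a)\ne b$. This event has probability $\delta/2$. The same holds for domain 2. Hence a training set from either domain is within total variation distance $N\delta/2$ of an ideal training set.

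Now fix any classifier $h$, and let $\operatorname{err}^*_1(h)$ and $\operatorname{err}^*_2(h)$ be its robust errors in the two domains. Form a test instance by drawing a uniform bit $b$, then $a\sim P_b$ and $a'\sim P_{1-b}$, with the other attributes as above. In each domain, the relevant attributes of this instance have the correct law. So $\operatorname{err}^*_i(h)$ is at least the probability that $h$ differs from $f_i$ on it.

The two targets differ on this instance with probability at least $1-\delta$. Therefore

$$\operatorname{err}^*_1(h)+\operatorname{err}^*_2(h)\ge1-\delta.$$

Average this inequality over the output of the algorithm on an ideal training set, and then replace the ideal set by the real one in each term. If the algorithm succeeds in both domains, we obtain $2\varepsilon\ge1-\delta-N\delta$. This is Eq. (7). $\square$

## Appendix C. Proof of Claim 7

**Proof.** The nonconstant restrictions of an $m$-of-$n$ concept are exactly the $a$-of-$(a+b-1)$ concepts with $1\le a\le m$ and $1\le b\le n-m+1$. For such a restriction, the expression in Eq. (8) is

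$$S(a,b)=\Pr[\operatorname{Bin}(a+b-1,\sigma)\ge a]+\Pr[\operatorname{Bin}(a+b-1,\sigma)\ge b].$$

This is symmetric in $a$ and $b$. Conditioning on the last trial gives

$$S(a,b+1)-S(a,b)=\binom{a+b-1}{b}\big\{\sigma^a(1-\sigma)^b-\sigma^b(1-\sigma)^a\big\}.$$

The difference is nonnegative for $b\ge a$ and nonpositive for $b\le a$. Hence $S(a,b)\ge S(a,a)$ for $b\ge a$, and

$$S(a+1,a+1)\le S(a+1,a)=S(a,a+1)=S(a,a).$$

Since $\min(a,b)\le r$, the minimum is $S(r,r)=\delta_r$. It is at most $S(1,1)=2\sigma\le1$, so constant restrictions do not lower it.

We also have $\delta_r=S(r,r+1)$. This is the total error of a likelihood ratio test between $B_\sigma$ and $B_{1-\sigma}$ on $2r$ bits. Thus

$$\delta_r=\sum_{x\in\{0,1\}^{2r}}\min\{B_\sigma(x),B_{1-\sigma}(x)\}.\tag{C.1}$$

Each term is at most the geometric mean $(\sigma(1-\sigma))^r$. Equality holds for the $\binom{2r}{r}\ge4^r/(2\sqrt r)$ vectors with exactly $r$ ones. This proves Eq. (9). $\square$

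## Appendix D. Proof of Claim 9

**Proof.** For $\sigma=\frac12$, the only source is the uniform distribution, and every overlap is 1. Let $\sigma<\frac12$ and $r=\lceil n/2\rceil$. Consider a restriction $\varphi$ on $k\le2r$ attributes and any two sources $P_0,P_1$.

We transform input bits $\xi_1,\dots,\xi_k$ into output bits, one at a time. Given the earlier outputs, let $p_b\in[\sigma,1-\sigma]$ be the probability under $P_b$ that the next bit is 1. Put

$$q_0=\frac{(1-\sigma)p_0-\sigma p_1}{1-2\sigma},\qquad q_1=\frac{(1-\sigma)p_1-\sigma p_0}{1-2\sigma}.$$

Both numbers lie in $[0,1]$. At step $i$, output 1 with probability $q_{\xi_i}$. We have

$$(1-\sigma)q_0+\sigma q_1=p_0,\qquad \sigma q_0+(1-\sigma)q_1=p_1.$$

The transformation therefore maps $B_\sigma$ to $P_0$ and $B_{1-\sigma}$ to $P_1$.

Applying $\varphi$ to the output gives a randomized test between $B_\sigma$ and $B_{1-\sigma}$ that reads at most $2r$ bits. Its total error is $P_0(\varphi\ne0)+P_1(\varphi\ne1)$. No such test has total error below the sum in Eq. (C.1). Hence the overlap is at least $\delta_r$. The case of equality is Claim 7. $\square$

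## Appendix E. Proof of Claim 10

**Proof.** Every restriction $\varphi$ is again a DNF formula with at most $s$ terms. Let $P_0,P_1$ be optimal sources for it. We may assume $e_1(\varphi)\le\frac12$, since otherwise the lower bound is immediate.

Define the real number $w$ by $(1-\sigma)^w=1/(4s)$. Under any source, a term with more than $w$ literals is satisfied with probability at most $1/(4s)$. With probability at least $\frac14$, therefore, an instance $x\sim P_1$ satisfies a term with at most $w$ literals.

Given $x$, generate $x'$ one bit at a time. Let $p$ be the law of bit $i$ under $P_1$ given the earlier bits of $x$. Let $p'$ be its law under $P_0$ given the earlier bits of $x'$. Set $x'_i=x_i$ with probability $\min\{1,p'(x_i)/p(x_i)\}$, and set $x'_i=1-x_i$ otherwise.

Given both prefixes, $x_i$ has law $p$, and so $x'_i$ has law $p'$. Thus $x'\sim P_0$. Given all of $x$ and the earlier bits of $x'$, each bit is copied with probability at least $\sigma/(1-\sigma)$. Hence

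$$e_0(\varphi)=\Pr[\varphi(x')=1]\ge\frac14\Big(\frac{\sigma}{1-\sigma}\Big)^w=\frac14(4s)^{-\alpha}.$$

For the second assertion, take the tribes function [4] with $s$ disjoint monotone terms of $w$ attributes each. Here $w$ is the largest integer with $s(1-\sigma)^w\ge\alpha\ln s$. Then

$$B_{1-\sigma}(\varphi=0)=\big(1-(1-\sigma)^w\big)^s\le s^{-\alpha}.$$

Since $\sigma=(1-\sigma)^{1+\alpha}$, the maximality of $w$ also gives

$$B_\sigma(\varphi=1)\le s\sigma^w\le\Big(\frac{\alpha\ln s}{1-\sigma}\Big)^{1+\alpha}s^{-\alpha}.$$

Eq. (8) completes the proof. $\square$

## Appendix F. Proof of Theorem 11

**Proof.** Write $\tau=1-2\sigma$.

*Upper bound for $\sigma\le\frac15$.* With probability at least $(1-\sigma)^n$, the noise changes no attribute of a given $g\in\mathcal C$. It never changes the value of $f$. The noise-free error of $g$ is therefore at most $(1-\sigma)^{-n}$ times its error on the training distribution.

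Apply Lemma B.1 with $\gamma=\frac\varepsilon2(1-\sigma)^n$ and $\beta=\frac\varepsilon2$. Eq. (10) follows from

$$-\ln(1-\sigma)\le\tfrac54\sigma\le4\sigma\tau^2.$$

*Upper bound for $\sigma\ge\frac15$.* Here $4\sigma(1-\sigma)=1-\tau^2\ge\frac{16}{25}$. Claim 9 and Eq. (9) give

$$1/\delta(\mathcal C)\le\tfrac52\sqrt n\,(1-\tau^2)^{-n/2}.$$

Eq. (10) follows from Theorem 5 and

$$-\tfrac12\ln(1-\tau^2)\le\tfrac{25}{32}\tau^2\le4\sigma\tau^2.$$

*Lower bound.* The bound is trivial for $\sigma\in\{0,\frac12\}$, so assume $0<\sigma<\frac12$. Then $\sigma<\nu\le2\sigma$ and $\nu-\sigma=\sigma\tau$. Define

$$\eta=\sum_{x\in\{0,1\}^n}\min\{B_\sigma(x),B_\nu(x)\}.$$

Bounding each minimum by the geometric mean gives

$$\eta\le\Big(\sqrt{\sigma\nu}+\sqrt{(1-\sigma)(1-\nu)}\Big)^n\le\exp\Big(-\frac n2(\sqrt\nu-\sqrt\sigma)^2\Big)\le\exp\Big(-\frac{n\sigma\tau^2}{12}\Big).\tag{F.1}$$

The last step uses $(\sqrt\nu+\sqrt\sigma)^2\le6\sigma$.

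The ratio $B_\nu(x)/B_\sigma(x)$ increases with the number $|x|$ of ones. It is below 1 at $|x|=0$ and above 1 at $|x|=n$. Hence some $m\in\{1,\dots,n\}$ satisfies

$$B_\sigma(|x|\ge m)+B_\nu(|x|<m)=\eta.$$

Use the domains of Table 2, and set any further attributes to 0 before noise. In domain 1, the target $f_1$ is the $m$-of-$n$ concept on the first block. In domain 2, the target $f_2$ is the $(n-m+1)$-of-$n$ concept on the second block. Thus $f_2=1$ exactly when the second block has fewer than $m$ zeros.

In each domain, the true class differs from the nominal class with probability $\eta/2$. A training set from either domain is therefore within total variation distance $N\eta/2$ of one drawn from the last row of Table 2, with nominal classes and the same class noise.

Both domains give weight $\frac12$ to $B_\sigma\times B_{1-\sigma}$. Under this component, $f_1=0$ and $f_2=1$ with probability at least $1-2\eta$. For every classifier, the two noise-free errors thus add up to at least $\frac12-\eta$.

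Averaging as in Appendix B, an algorithm that succeeds in both domains satisfies

$$2\varepsilon\ge\tfrac12-\eta-N\eta.$$

Together with Eq. (F.1), this proves Eq. (11). $\square$
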